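\documentclass[journal,technote,twocolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\G}{\mathcal G}
\newcommand{\DG}{\mathfrak D(\mathcal G)}
\newcommand{\sV}{{\sf V}}
\newcommand{\sU}{{\sf U}}
\newcommand{\sX}{{\sf X}}
\newcommand{\sY}{{\sf Y}}
\newcommand{\sK}{{\sf K}}
\newcommand{\sS}{{\sf S}}
\newcommand{\sZ}{{\sf Z}}
\newcommand{\sB}{{\sf B}}
\newcommand{\In}{\operatorname{In}}

\begin{document}

\title{Structural observability of nonlinear networked systems for every input}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Structural observability asks which variables of a networked system can be inferred from a few measurements when only its graph is known. For nonlinear dynamics a path to a sensor suffices, but this guarantees only local observability, from most states and under most inputs. Here we characterize, for every graph of scalar nodes, the variables that can be inferred globally, from every state and under every known or unknown input, in almost all smooth systems with that graph. When all state nodes have self-loops, the only obstacle is a set of unmeasured nodes whose outgoing boundary can be covered by paths from the inputs that leave each node of the set at most twice and each other node at most once. A refinement handles missing self-loops. The nodes of such a set are ambiguous for an open set of systems. For almost all systems, the measurements determine all other nodes under every locally bounded measurable input. Under smooth inputs, a number of derivatives depending only on the graph suffices. Deciding whether a graph is free of obstacles is coNP-complete.
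\end{abstract}

\begin{IEEEkeywords}
networks; nonlinear systems; uniform observability; unknown inputs; genericity.
\end{IEEEkeywords}

\section{Introduction}

Gene circuits, nervous systems and power grids have far more variables than we can record, so most of their state must be inferred from a few sensors. Often the only reliable information about such a system is its graph. Structural observability turns this information into predictions by asking what can be inferred for almost all dynamics compatible with the graph. For linear dynamics the answer goes back to Lin \cite{lin,dion}, and it has been extended to unknown inputs and to target nodes \cite{boukhobza,montanari}. For nonlinear dynamics, Liu, Slotine and Barab\'asi placed sensors so that every node has a path to one of them \cite{liu}. Angulo, Aparicio and Moog proved that this condition characterizes generic local observability \cite{aam}. They noted that it ignores the inputs, although the observability of a nonlinear system can depend on the input applied.

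This dependence matters in practice. The input is chosen by a controller or by the environment, and it may drive the network into exactly the regime where two states produce the same measurements. Observer design and output feedback therefore rely on observability \emph{for every input} \cite{bornard,teel}. The genericity of this property is understood in two extreme cases, both descending from the work of Aeyels and Takens \cite{aeyels,takens}. Gauthier and Kupka treated systems with inputs but no network structure \cite{gk,gkbook}, and Joly treated networks without inputs \cite{joly}. Other results for nonlinear networks concern the generic invertibility of input-output maps \cite{kahl} or particular models \cite{whalen,sun}. To our knowledge, no graph characterization was available for networks with inputs.

In this Note we give one, for arbitrary graphs and for both known and unknown inputs. The obstacle is a \emph{maskable set}: a group of unmeasured nodes whose effect on the rest of the network can be cancelled by the inputs. Nodes in a maskable set are ambiguous for an open set of smooth dynamics. For almost all smooth dynamics, every other node is determined by the measurements, with no exceptional state or input. Nonlinearities thus play two roles. They make it easier to observe a network along a typical trajectory \cite{aam}, but they allow known inputs to hide its state, which never happens in a linear system.

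Section II fixes the notation and recalls the earlier results. Section III states the main theorem and its consequences for sensor placement. Sections IV and V prove its two halves, and Section VI discusses predictions and limitations.

\section{Preliminaries}

A \emph{graph} $\G$ is a directed graph on $\sV=\sU\cup\sX\cup\sY$, with $M$ input nodes, $N$ state nodes and $P$ output nodes. Input nodes have no incoming edges and output nodes have no outgoing edges. State nodes may have self-loops. We write $\In(i)$ for the set of nodes with an edge to $i$. Each node $v$ carries a real variable $z_v$, and $z=(u,x,y)$. The class $\DG$ consists of all systems
\begin{equation}\label{eq:sys}
\dot x_i=f_i(z),\ \ i\in\sX,\qquad y_j=f_j(z),\ \ j\in\sY,
\end{equation}
where each $f_i$ is a $C^\infty$ function of the variables $z_v$, $v\in\In(i)$. We give $\DG$ the topology of uniform convergence of all derivatives on compact sets. A \emph{trajectory} is a solution of Eq.~\eqref{eq:sys} on an open interval, with a locally bounded measurable input. It is \emph{smooth} if its input is smooth.

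The graph comes with a set $\sK\supseteq\sY$ of \emph{measured} nodes. A state node in $\sK$ is read directly. An input node is \emph{known} if it is in $\sK$, and \emph{unknown} otherwise.

Let $\mathcal P_n\subset\DG$ be the space of polynomial systems of degree at most $n$. Following \cite{embedology}, a property holds for \emph{almost all} systems if, for every large $n$ and every $f\in\DG$, it holds for $f+g$ for Lebesgue almost every $g\in\mathcal P_n$. Such a property is dense among smooth systems and among analytic systems. It also holds for almost all polynomial systems of any large degree.

The following results serve as comparison points. Our proofs do not use them.

\begin{theorem}\label{thm:old}
Suppose that all inputs are known.
\begin{itemize}
\item[(i)] \cite{aam} For meromorphic systems with graph $\G$ and measurements $y=h(x)$, local observability at generic points is a generic property iff each state node has a path to $\sY$.
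\item[(ii)] \cite{joly} Let $M=0$, and let each state node have a self-loop and a path to a measured state node. Then, generically, two trajectories with the same measurements coincide.
\item[(iii)] \cite{gk,gkbook} Consider unstructured systems $\dot x=f(x,u)$, $y=h(x,u)$ with compact state and input spaces. If $P>M$, the state is generically determined by $u$, $y$ and their first $2N$ derivatives. If $P\le M$, observability for every input is not generic.
\end{itemize}
\end{theorem}

\begin{example}\label{ex:1}
Let a bistable node $x_1$ act on a measured node $x_2$ that receives a known input:
\begin{equation}\label{eq:ex}
\dot x_1=x_1-x_1^3,\qquad \dot x_2=-x_2+x_1(1-x_2)+u .
\end{equation}
We can compute $x_1$ from $(x_2,\dot x_2,u)$ whenever $x_2\ne1$. However, for $u=1$ the steady states $(1,1)$ and $(-1,1)$ give the same measurement forever. They solve the four equations
\[
f_1(x_1)=f_1(\tilde x_1)=f_2(x_1,x_2,u)=f_2(\tilde x_1,x_2,u)=0
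\]
in the four unknowns $(x_1,\tilde x_1,x_2,u)$, with a nonsingular Jacobian. Hence no small change of the dynamics removes the ambiguity.
\end{example}

\section{Problem statement and main results}

\begin{definition}
For a system in $\DG$, a node $v$ is:
\begin{itemize}
\item[(i)] \emph{uniformly observable} if any two trajectories on the same interval with $z_\sK=\tilde z_\sK$ almost everywhere satisfy $z_v=\tilde z_v$ almost everywhere;
\item[(ii)] \emph{differentially observable of order $k$} if any two smooth trajectories with $z_\sK(t)-\tilde z_\sK(t)=O(t^k)$ at $t=0$ satisfy $z_v(0)=\tilde z_v(0)$.
\end{itemize}
A node is \emph{structurally uniformly observable} if it is uniformly observable for almost all systems in $\DG$.
\end{definition}

Property (ii) means that, along every smooth trajectory,
\begin{equation}\label{eq:psi}
z_v=\Psi_v\big(z_\sK,\dot z_\sK,\dots,z_\sK^{(k-1)}\big)
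\end{equation}
for a single function $\Psi_v$. By compactness, $\Psi_v$ is continuous on the data produced by any compact set of values of $(x,u,\dots,u^{(k-1)})$. The node $v$ may be an unknown input.

Our problem is to read the structurally uniformly observable nodes from the graph. The answer is simplest when every state has its own dynamics. The \emph{boundary} $\partial\sS$ of a node set $\sS$ consists of the nodes outside $\sS$ that receive an edge from $\sS$.

\begin{definition}\label{def:simple}
Suppose that every state node has a self-loop. A set $\sS\subseteq\sV\setminus\sK$ is \emph{maskable} if there are paths starting in $\sU$, one ending at each node of $\partial\sS$, such that at most two of them leave any node of $\sS$ and at most one leaves any other node.
\end{definition}

Think of $\sS$ as the set where two trajectories differ. The difference must be cancelled at each boundary node, and each cancellation consumes one freely chosen signal. A node of $\sS$ can transmit two signals, one in each trajectory. In Example~\ref{ex:1}, the edge $u\to x_2$ makes $\{x_1\}$ maskable.

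A node without a self-loop can rest at any value, and this creates further obstacles. For general graphs we therefore keep track of a set $\sZ\subseteq\sU\cup\sX$ of nodes at rest. Given $\sS$ and $\sZ$, define for $i\in\sX\cup\sY$ and $v\in\sV$:
\begin{itemize}
\item $a(i)=2$ if $\In(i)$ meets $\sS$, and $a(i)=1$ otherwise;
\item $w(v)=2$ if $v\in\sS$ and either $v\in\sU\cup\sZ$ or $a(v)=2$, and $w(v)=1$ otherwise;
\item $d(i)=a(i)$ if $i\in\sZ$, and $d(i)=a(i)-w(i)$ otherwise.
\end{itemize}
Call $i\in\sX\cup\sY$ \emph{static} if $\In(i)\subseteq\sZ$.

\begin{definition}\label{def:general}
Let $\sS\subseteq\sV\setminus\sK$. The pair $(\sS,\sZ)$ is a \emph{mask} if there is a family of paths such that:
\begin{itemize}
\item[(i)] exactly $d(i)$ paths end at each $i\in\sX\cup\sY$, and at most $w(v)$ paths leave each node $v$;
\item[(ii)] each path ending at a static node is a single edge, possibly a self-loop;
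\item[(iii)] each other path starts in $\sU$ and leaves no node of $\sZ$.
\end{itemize}
The set $\sS$ is \emph{maskable} if $(\sS,\sZ)$ is a mask for some $\sZ$.
\end{definition}

Lemma~\ref{lem:loops} shows that the two definitions agree when all self-loops are present. We can now state the main result.

\begin{theorem}\label{thm:main}
In any graph $\G$, a node is structurally uniformly observable iff it belongs to no maskable set. More precisely:
\begin{itemize}
\item[(i)] There is an integer $k$, depending only on $\G$, with the following property. For almost all systems in $\DG$, each node that belongs to no maskable set is uniformly observable and differentially observable of order $k$.
\item[(ii)] If $\sS$ is maskable, every system in a nonempty open subset of $\DG$ has two smooth trajectories that, throughout some interval, agree outside $\sS$ and differ at every node of $\sS$. If every state node has a self-loop, they can be chosen as two steady states with constant inputs.
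\end{itemize}
\end{theorem}
\begin{proof}
Point (i) is Proposition~\ref{prop:suff} in Section IV, and point (ii) is Proposition~\ref{prop:nec} in Section V. A property that fails on a nonempty open set does not hold for almost all systems, so the equivalence follows.
\end{proof}

Thus, in a graph with all self-loops, steady states reveal every structural obstacle. If the measurements generically separate steady states, they generically separate all trajectories.

\begin{example}
The double capacity and the set $\sZ$ are both needed.
\begin{itemize}
\item[1.] Take $\dot x=u_1+xu_2$ and $y=(x^2,x^3-x)$, with known inputs. The set $\{x\}$ is maskable by two paths through $x$. Indeed, the output curve crosses itself transversally at $x=\pm1$, and two inputs can hold both points at rest. With only one input, Theorem~\ref{thm:main} shows that this is generically impossible.
\item[2.] Take $\dot x_1=x_2$ and $\dot x_2=1-x_1^2$, with $x_2$ measured. There are no inputs or self-loops, and $(\{x_1\},\{x_1,x_2\})$ is a mask. The steady states $(\pm1,0)$ have the same $x_2$, and this persists under small changes that respect the graph.
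\end{itemize}
\end{example}

\subsection{Sets of sensor nodes}

Let $\mu$ be the number of known inputs plus twice the number of unknown inputs.

\begin{corollary}\label{cor:sensors}
Suppose that every state node has a self-loop, and let $v$ be an unmeasured node.
\begin{itemize}
\item[(i)] If $v$ has $\mu+1$ paths to $\sK$ that share only $v$, it is structurally uniformly observable. The converse holds if each input is known and points to all state and output nodes.
\item[(ii)] Suppose there is one input and it is known. Then $v$ is structurally uniformly observable iff it has a path to $\sK$, and no node $b\neq v$ reachable from the input lies on all such paths.
\item[(iii)] Suppose that no state is measured directly, and that all input and state nodes point to all state and output nodes. Then $v$ is structurally uniformly observable iff $P>\mu$.
\end{itemize}
\end{corollary}
\begin{proof}
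If $\sS\ni v$ is maskable, then $|\partial\sS|\le\mu$ and $\partial\sS$ meets every path from $v$ to $\sK$. Conversely, suppose that $\sB\not\ni v$ meets all these paths. The nodes reachable from $v$ while avoiding $\sB$ then form an unmeasured set with boundary inside $\sB$. These two facts give (ii) and, with Menger's theorem, (i). In (iii), every nonempty unmeasured set has $\sY$ in its boundary, and $\sV\setminus\sK$ is maskable by single edges when $P\le\mu$.
\end{proof}

For $M=0$, point (i) is the path condition of Theorem~\ref{thm:old}-(ii). For known inputs, point (iii) is the threshold of Theorem~\ref{thm:old}-(iii). Between these extremes no simple test should be expected.

\begin{proposition}\label{prop:np}
Deciding whether all nodes of a graph are structurally uniformly observable is coNP-complete, even if all inputs are known and all state nodes have self-loops. With all self-loops and $M$ fixed, the structurally uniformly observable nodes can be found in polynomial time.
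\end{proposition}
\begin{proof}
A mask with $\sS\ne\emptyset$, together with its paths, certifies a negative answer. For hardness, we use the NP-complete problem of deciding if an undirected graph $H$ has a vertex cover of size at most $q$, where $q$ is less than its number of vertices \cite{karp}.

Make the vertices of $H$ unmeasured state nodes, joined by all possible edges, and add $q$ inputs pointing to all of them. For each edge $\{b,c\}$ of $H$, add $2q+2$ measured state nodes, half receiving an edge from $b$ and half from $c$. Add also $q+1$ new inputs pointing to these $2q+2$ nodes. All inputs are known and all state nodes get self-loops.

Let $\sS\ne\emptyset$ be maskable. The vertices of $H$ outside $\sS$ lie in $\partial\sS$ and only $q$ inputs reach them, so there are at most $q$. They cover every edge, since otherwise $\partial\sS$ would contain $2q+2$ nodes reached by only $2q+1$ inputs. Conversely, the complement of a vertex cover of size at most $q$ is maskable by single edges.

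For the last claim, list all sets $\sB\subseteq\sX\cup\sY$ with $|\sB|\le2M$. Let $\sS_\sB$ consist of the nodes outside $\sB\cup\sK$ all of whose paths to $\sK$ meet $\sB$. If $\sS$ is maskable and $\sB=\partial\sS$, then $\sS\subseteq\sS_\sB$ and $\partial\sS_\sB=\sB$, so $\sS_\sB$ is maskable too. It thus suffices to test each $\sS_\sB$ by a maximum-flow computation.
\end{proof}

\section{Proof of generic uniform observability}

We first translate masks into matchings between equations and unknowns. We then show that a pair of formal trajectories of a sufficiently generic system produces a mask. Finally, we pass from formal series to finitely many derivatives and to measurable inputs.

\subsection{The doubled system}

Write Eq.~\eqref{eq:sys} as $\Lambda_iz_i=f_i(z)$, with $\Lambda_i=\mathrm d/\mathrm dt$ for states and $\Lambda_i=1$ for outputs. Fix $(\sS,\sZ)$, and consider pairs $(z,\tilde z)$ that agree outside $\sS$ and are constant on $\sZ$. Node $i$ imposes
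\[
\Lambda_iz_i=f_i(z),\qquad \Lambda_i\tilde z_i=f_i(\tilde z).
\]
If $a(i)=1$, the right-hand sides coincide. The second equation then repeats the first, except when $i\in\sS\setminus\sZ$, where it says that $\tilde z_i-z_i$ is constant. In that case we regard this offset as given and eliminate $\tilde z_i$.

Now node $i$ imposes $a(i)$ equations and node $v$ carries $w(v)$ unknowns. The unknowns are numbers if $v\in\sZ$ and functions otherwise. The equations are equivalent to two systems.
\begin{itemize}
\item The \emph{static system} has the numbers as unknowns, and $d(i)$ equations for each static node $i$. If $i\in\sZ$, these are $f_i(z)=0$ and, when $a(i)=2$, also $f_i(\tilde z)=0$. If $i\notin\sZ$ and $d(i)=1$, the equation is $f_i(z)=f_i(\tilde z)$.
\item The \emph{dynamic system} has the functions as unknowns and the numbers as parameters. It has the $a(i)$ equations of each non-static node $i$. For each static node $i\notin\sZ$, it has one equation for each of the $w(i)$ unknowns of $i$.
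\end{itemize}
An equation \emph{contains} those unknowns of its system that appear in it as arguments of $f_i$. A dynamic equation of a node $i\notin\sZ$ also contains its \emph{own unknown}, the one on its left-hand side. A \emph{matching} assigns to every equation a different unknown that it contains. Exchanging the two equations and the two unknowns of each node, wherever there are two, defines a symmetry $\sigma$ of these incidence relations.

We use the usual decomposition of flows. Suppose that nonnegative integers on the edges satisfy
\begin{equation}\label{eq:flow}
\text{inflow}(i)\ \ge\ \text{outflow}(i)+\text{demand}(i)
\end{equation}
at every $i\in\sX\cup\sY$. Tracing edges backwards and erasing cycles gives paths from $\sU$ that meet all demands, with at most $\text{outflow}(v)$ paths leaving each $v$.

\begin{lemma}\label{lem:match}
$(\sS,\sZ)$ is a mask iff the static and the dynamic system both have a matching.
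\end{lemma}
\begin{proof}
A static matching gives the single edges of Definition~\ref{def:general}-(ii). Given a dynamic matching, put one unit on $v\to i$ for each equation of $i$ matched to an unknown of $v\ne i$. No flow leaves $\sZ$ or a static node. If $o$ equations of a non-static node $i\notin\sZ$ are matched to their own unknowns, its inflow is $a(i)-o$ and its outflow is at most $w(i)-o$. A non-static node $i\in\sZ$ has inflow $a(i)$. Hence Eq.~\eqref{eq:flow} holds with demand $d(i)$ at non-static nodes and zero elsewhere. This gives the remaining paths.

Conversely, take a mask. For each path edge $v\to i$, assign one equation of $i$ to the node $v$, using a static equation if $i$ is static. Assign the remaining dynamic equations of $i$ to $i$ itself. If $\ell$ paths pass through $i\notin\sZ$, there are $w(i)-\ell$ of these, and if $i\in\sZ$ there are none. So each node $v$ receives at most $w(v)$ equations. Spread the amount assigned from $i$ to $v$ evenly over the corresponding incidences. By the symmetry $\sigma$, each equation gets total weight one and each unknown gets at most one. Hall's condition follows for both systems.
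\end{proof}

\begin{lemma}\label{lem:loops}
Suppose every state node has a self-loop. Then Definitions~\ref{def:simple} and~\ref{def:general} agree, and $(\sS,\sU\cup\sX)$ is a mask for every maskable $\sS$.
\end{lemma}
\begin{proof}
Now $w=1+\mathbf 1_\sS$ for every $\sZ$, and $d=\mathbf 1_{\partial\sS}+w\mathbf 1_\sZ$. Thus Definition~\ref{def:simple} says that $(\sS,\emptyset)$ is a mask. The edges of any mask $(\sS,\sZ)$, counted with multiplicity, satisfy Eq.~\eqref{eq:flow} with demand $\mathbf 1_{\partial\sS}$. Hence $(\sS,\emptyset)$ is also a mask. Finally, cut the paths of $(\sS,\emptyset)$ into single edges, and add copies of the self-loop at each state node $i$ until $w(i)$ edges leave it. This makes $(\sS,\sU\cup\sX)$ a mask.
\end{proof}

\subsection{Formal pairs produce masks}

A \emph{formal system} consists of two points $p,\tilde p\in\mathbb C^\sV$ and the following complex power series. For each $i\in\sX\cup\sY$ there is a series $f_i$ centered at $p_{\In(i)}$. If $\tilde p_{\In(i)}\neq p_{\In(i)}$, there is a second series, also written $f_i$, centered at $\tilde p_{\In(i)}$. The system has a \emph{free tail} if, for some $k_0\geq1$, its coefficients of degree at least $k_0$ are algebraically independent over the field generated by $p$, $\tilde p$ and the other coefficients.

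A \emph{formal pair} consists of $z,\tilde z\in\mathbb C[[t]]^\sV$ that start at $p,\tilde p$, satisfy Eq.~\eqref{eq:sys}, and have $z_\sK=\tilde z_\sK$. A \emph{pair of order $k$} satisfies these equations modulo $t^k$.

The \emph{type} of a formal system records which equalities $p_v=\tilde p_v$ hold, and which of the equalities
\begin{equation}\label{eq:values}
f_i(p)=0,\qquad f_i(\tilde p)=0,\qquad f_i(p)=f_i(\tilde p)
\end{equation}
hold. There are finitely many types. Regard Eqs.~\eqref{eq:values} as linear conditions on the constant terms of the series. A type is \emph{regular} if every linearly independent family of these conditions that it satisfies has at least as many arguments as members. Here the arguments $p_v$ and $\tilde p_v$ count as one if they are equal.

The next lemma is the core of the proof. It uses derivations of the coefficient field, a device familiar from transcendence theory \cite{ax}. This treats all orders of vanishing of the velocities at once.

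\begin{lemma}\label{lem:formal}
Let $(z,\tilde z)$ be a formal pair of a system with a free tail and regular type. Let $\sS=\{v: z_v\ne\tilde z_v\}$, and let $\sZ$ be the set of input and state nodes where both series are constant. Then $(\sS,\sZ)$ is a mask.
\end{lemma}
\begin{proof}
The pair solves the doubled system, with offsets $\tilde p_i-p_i$. A node $v\in\sZ$ is in $\sS$ iff $p_v\neq\tilde p_v$. So the static equations form an independent family of conditions \eqref{eq:values}, and they have a matching by regularity and Hall's theorem. It remains to match the dynamic system.

For a set $A$ of dynamic unknowns, let $\delta(A)$ be $|A|$ minus the number of dynamic equations whose unknowns all lie in $A$. Let $C$ be the set of dynamic unknowns of input and state nodes whose series are constant. We claim that
\begin{equation}\label{eq:delta}
\delta(A)\ge\delta(A\cap C)\quad\text{for every }A .
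\end{equation}
This suffices. Indeed, $C\cap\sigma C=\emptyset$ by the choice of $\sZ$, and $\delta$ is invariant under $\sigma$. Applying Eq.~\eqref{eq:delta} twice gives
\[
\delta(A)\ge\delta(A\cap C)=\delta(\sigma A\cap\sigma C)\ge\delta(\emptyset)=0,
\]
which is Hall's condition.

Suppose Eq.~\eqref{eq:delta} fails. Let $E$ be the set of equations whose unknowns all lie in $A$, but not all in $C$. Then $|E|>|A\setminus C|$. Linearize these equations along the formal pair with respect to the unknowns in $A\setminus C$. This gives a matrix $L$ over the ring of differential operators $\mathbb C((t))[\mathrm d/\mathrm dt]$. The ring is an Ore domain and $L$ has more rows than columns. Hence there is a nonzero row of operators $R=(R_e)_{e\in E}$ with $RL=0$.

\emph{Step 1: $R_e=0$ if $e$ has a non-constant argument.} By symmetry, assume that the right-hand side of $e$ is $f_i(z)$. Let $\tilde e$ be the other equation of $i$, if it exists, lies in $E$, and uses the same series $f_i$. Otherwise omit all terms involving $\tilde e$ below. Choose a linear form $\psi$ in the increments $z_v-p_v$, $v\in\In(i)$, such that
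\[
\alpha:=\psi(z(t))\ne0,\qquad \beta:=\psi(\tilde z(t))\ne\alpha .
\]
Each condition excludes a proper subspace of forms, because the arguments of $e$ are not all constant and differ from those of $\tilde e$.

Let $m\ge k_0$. Since the tail is free, there is a derivation $\mathcal D$ of the field $\mathbb C$ that kills $p$, $\tilde p$ and all the other series, and sends the coefficients of this series $f_i$ to those of $\psi^m$. Let $\mathcal D$ act coefficientwise on $\mathbb C[[t]]$. It commutes with $\mathrm d/\mathrm dt$. It kills the offsets, the values on $\sZ$ and the unknowns in $C$.

Let $\zeta$ be the vector of unknowns in $A\setminus C$. Applying $\mathcal D$ to the equations in $E$ shows that $L\,\mathcal D\zeta$ has entry $\alpha^m$ at $e$, entry $\beta^m$ at $\tilde e$, and zeros elsewhere. Therefore
\begin{equation}\label{eq:exp}
R_e(\alpha^m)+R_{\tilde e}(\beta^m)=0\quad\text{for all }m\ge k_0 .
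\end{equation}

Suppose that $R_e$ has order $r$ and leading coefficient $\rho\ne0$. Then $R_e(\alpha^m)=\alpha^mQ(m)$, where $Q$ is a polynomial over $\mathbb C((t))$ with leading coefficient $\rho(\dot\alpha/\alpha)^r$. This is nonzero because $\alpha\ne0$ and $\alpha(0)=0$. Similarly, $R_{\tilde e}(\beta^m)=\beta^m\tilde Q(m)$ for a polynomial $\tilde Q$. Let $T$ be the shift $m\mapsto m+1$. A high power of $T-\beta$ annihilates the second sequence in Eq.~\eqref{eq:exp}. It preserves the form of the first one, multiplying the leading coefficient of $Q$ by a power of $\alpha-\beta\neq0$. This is a contradiction.

\emph{Step 2: the other entries of $R$ vanish.} If all arguments of $e\in E$ are constant, its own unknown lies in $A\setminus C$. Its row of $L$ has the single entry $\Lambda_i$, in that column. Two such equations have different own unknowns: if they belong to the same node, that node is static and has one equation per unknown. These rows are therefore independent, so $R=0$. This contradiction proves Eq.~\eqref{eq:delta}, and Lemma~\ref{lem:match} completes the proof.
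\end{proof}

\subsection{Finitely many derivatives}

Fix a type. Let $\mathbb A_k$ be the complex affine space whose coordinates are the $p_v$, those $\tilde p_v$ that the type declares different from $p_v$, and the coefficients of degree less than $k$ of the series. Let $B_k\subseteq\mathbb A_k$ consist of the data of this type that admit a pair of order $k$. By Chevalley's theorem, $B_k$ is constructible and defined over $\mathbb Q$. Truncation maps $B_{k+1}$ into $B_k$, so $\operatorname{codim}B_k$ is nondecreasing. The empty set has infinite codimension.

\begin{lemma}\label{lem:tail}
If $\operatorname{codim}B_k$ is bounded, some formal system of this type has a free tail and a formal pair.
\end{lemma}
\begin{proof}
Suppose the codimension equals $c$ for all $k\ge k_0$. Each irreducible component of codimension $c$ of the Zariski closure $\overline{B_k}$ is then the full preimage of a component of $\overline{B_{k_0}}$. Some component $W$ of $\overline{B_{k_0}}$ occurs in this way for infinitely many $k$.

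Choose a point of $W$ that is generic over $\overline{\mathbb Q}$. Choose all further coefficients algebraically independent over its coordinates. The resulting system has a free tail, and its truncation is a generic point of the preimage of $W$ in $\mathbb A_k$. So it lies in $B_k$ for infinitely many $k$, and hence for all $k$.

The coefficients of a formal pair must satisfy countably many polynomial equations, and we have shown that any finitely many of them are solvable. These equations therefore lie in a maximal ideal of a polynomial ring over $\mathbb C$ in countably many variables. The residue field has countable dimension over the uncountable field $\mathbb C$, so it equals $\mathbb C$ \cite{lang}. This gives a formal pair.
\end{proof}

\subsection{Measurable inputs}

For analytic systems, a reduction from measurable to analytic inputs appears in \cite{gkbook}. We need a version for smooth systems.

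\begin{lemma}\label{lem:meas}
For any system in $\DG$, a node that is differentially observable of some order is uniformly observable.
\end{lemma}
\begin{proof}
Suppose that two trajectories have $z_\sK=\tilde z_\sK$ and $z_v\ne\tilde z_v$ on a set of times $\mathcal T$ of positive measure. Put $q=(x,u,\tilde x,\tilde u)$ and $\xi=(x,\tilde x)$, so that $\dot\xi=F(q)$ with $F$ smooth. We will repeatedly shrink $\mathcal T$, keeping its measure positive.

Choose an embedded submanifold $\mathcal M$ of least dimension that contains $q(t)$ for a positive-measure subset of $\mathcal T$, and shrink $\mathcal T$ to that subset. The zeros of finite order of a smooth function on $\mathcal M$ lie in countably many hypersurfaces. Minimality thus gives:
\begin{itemize}
\item[($*$)] a smooth function on an open subset of $\mathcal M$ vanishes to infinite order at $q(t)$ for almost every $t\in\mathcal T$ at which it vanishes.
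\end{itemize}

After shrinking, the map $\xi|_{\mathcal M}$ has the same rank $r$ at all points $q(t)$. We may also assume that these points lie in one box-shaped chart $(\eta,\theta)$, where $\eta$ consists of $r$ components of $\xi$. Write $\xi=(\eta,\gamma(\eta,\theta))$, and split $F=(F_1,F_2)$ accordingly. The rank condition gives $\partial_\theta\gamma=0$ at each $q(t)$. By ($*$), we may assume that it vanishes there to infinite order. We claim that
\[
\Delta:=F_2-(\partial_\eta\gamma)F_1
\]
vanishes at $q(t)$ for almost every $t\in\mathcal T$.

Otherwise, the theorems of Lusin and Egorov give a compact set $\mathcal T'\subseteq\mathcal T$ of positive measure on which $q$ is continuous, the difference quotients of $\xi$ converge uniformly to $F(q)$, and $|\Delta(q)|\ge\varepsilon>0$. Let $t,t'\in\mathcal T'$ have coordinates $(\eta,\theta)$ and $(\eta',\theta')$. Then, uniformly,
\begin{align*}
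\gamma(\eta',\theta')-\gamma(\eta,\theta)&=(t'-t)F_2+o(|t'-t|),\\
\gamma(\eta',\theta')-\gamma(\eta,\theta')&=(t'-t)(\partial_\eta\gamma)F_1+o(|t'-t|),
\end{align*}
with the right-hand sides evaluated at $q(t)$. The difference of the left-hand sides is $O(|\theta'-\theta|^m)$ for every $m$. Restricting $\mathcal T'$ to a short interval, we obtain $|t'-t|\le c_m|\theta'-\theta|^m$. Cover the range of $\theta$ by $O(s^{-\dim\theta})$ cubes of side $s$. Each cube corresponds to a set of times of diameter $O(s^m)$. Taking $m>\dim\theta$ and $s\to0$ shows that $\mathcal T'$ has measure zero. This proves the claim.

By ($*$), there is now a point $q(t_0)=(\eta_0,\theta_0)$, with $t_0\in\mathcal T$, at which $\Delta$ and $z_\sK-\tilde z_\sK$ vanish to infinite order on $\mathcal M$. Solve $\dot\eta=F_1(\eta,\theta_0)$ from $\eta_0$. The smooth curve $(\eta(\cdot),\theta_0)$ satisfies $\dot\xi=F(q)$ and $z_\sK=\tilde z_\sK$ to infinite order at its initial point, where $z_v\neq\tilde z_v$. The trajectories with the same inputs and initial states as this curve have the same Taylor series as the curve. They contradict differential observability.
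\end{proof}

\begin{proposition}\label{prop:suff}
Point (i) of Theorem~\ref{thm:main} holds.
\end{proposition}
\begin{proof}
Choose $k$ such that $\operatorname{codim}B_k>2|\sV|$ for every type whose codimensions are unbounded. This $k$ depends only on $\G$. Take $n$ so large that polynomials of degree $n$ interpolate arbitrary Taylor coefficients of degree less than $k$ at any two distinct points. Fix $f\in\DG$ and consider $f+g$, with $g\in\mathcal P_n$.

We use the following fact. Let $O\subseteq\mathbb R^\ell$ be open, let $\Phi$ be a submersion on $O\times\mathcal P_n$, and let $\Sigma$ be a real algebraic subset of its target of codimension greater than $\ell$. Then $\Phi(\cdot,g)$ misses $\Sigma$ for almost every $g$. Indeed, $\Phi^{-1}(\Sigma)$ is a finite union of manifolds of dimension less than $\dim\mathcal P_n$.

For a type with unbounded codimensions, let $O$ be the set of real $(p,\tilde p)$ whose coordinates are equal or distinct as the type prescribes. Let $\Phi$ send $(p,\tilde p,g)$ to the corresponding data of $f+g$ in $\mathbb A_k$, and let $\Sigma$ be the set of real points of $\overline{B_k}$.

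For a non-regular type, choose an independent family of its conditions \eqref{eq:values} with more members than arguments. Let $O$ be the space of these arguments only, distinct where the type prescribes. Let $\Phi$ evaluate these linear conditions on $f+g$, and let $\Sigma=\{0\}$.

In both cases $\Phi$ is a submersion, by interpolation. Hence, for almost every $g$, any two smooth trajectories of $f+g$ with $z_\sK-\tilde z_\sK=O(t^k)$ define data of a regular type with bounded codimensions. By Lemmas~\ref{lem:tail} and~\ref{lem:formal}, there is a maskable set containing every node for which this type declares $p_v\ne\tilde p_v$. So each node that belongs to no maskable set is differentially observable of order $k$. It is uniformly observable by Lemma~\ref{lem:meas}.
\end{proof}

\section{Proof of robust ambiguity}

We solve the static system by the implicit function theorem, as in the theory of structured equations \cite{jahedi}. For the dynamic system we use Pryce's structural analysis of differential-algebraic equations \cite{pryce}, repeating the short argument to check that it survives perturbations.

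\begin{proposition}\label{prop:nec}
Point (ii) of Theorem~\ref{thm:main} holds.
\end{proposition}
\begin{proof}
Let $(\sS,\sZ)$ be a mask, and put $p=0$ and $\tilde p=\mathbf 1_\sS$. Choose $f^0\in\DG$ such that each $f_i^0$ vanishes at $p_{\In(i)}$ and $\tilde p_{\In(i)}$ and is affine near them. Its slopes are free, and they can be chosen independently at the two points when $a(i)=2$. The constant pair $(p,\tilde p)$ solves the doubled system of $f^0$, with offsets equal to one. By Lemma~\ref{lem:match}, both of its parts have a matching.

\emph{The static system.} The entries of its Jacobian on the incidences can be chosen independently. The matching thus gives full row rank for generic slopes. For every $f$ close to $f^0$, the static system then has a solution close to the values of $(p,\tilde p)$ on $\sZ$. Insert this solution as parameters in the dynamic system.

\emph{The dynamic system.} Freeze the unmatched unknowns at their values in $(p,\tilde p)$. This leaves a square system $F_e=0$ in unknowns $\zeta_l$. Give an incidence $(e,l)$ the weight $s_{el}=1$ if $\dot\zeta_l$ appears in $e$, and $s_{el}=0$ otherwise. Duality for the assignment problem gives integers $c_e,b_l\ge0$ with $s_{el}\le b_l-c_e$ on all incidences, and with equality along some perfect matching. Define
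\[
J_{el}=\partial F_e\big/\partial\zeta_l^{(b_l-c_e)}
\]
on the incidences, and $J_{el}=0$ elsewhere.

For $f^0$ at $(p,\tilde p)$, this entry vanishes unless $s_{el}=b_l-c_e$. In that case it equals $1$ if $\zeta_l$ is the own unknown of $e$. Otherwise it equals minus a slope that occurs in no other entry. Different perfect matchings thus contribute different monomials to $\det J$, so $\det J\ne0$ for generic slopes. Fix slopes that are generic for both systems.

Consider the finitely many equations
\begin{equation}\label{eq:prolong}
F_e^{(c_e-m)}=0,\qquad 0\le m\le c_e,
\end{equation}
in the numbers $\zeta_l^{(b_l-m)}(0)$, $0\le m\le b_l$. Grouped by $m$, their Jacobian is block triangular. The $m$-th diagonal block consists of the rows of $J$ with $c_e\ge m$, with only zero columns removed. The Jacobian therefore has full row rank. So, for every $f$ close to $f^0$, Eqs.~\eqref{eq:prolong} have a nearby solution, at which $J$ is still nonsingular.

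Near this solution, the equations with $m=0$ can be solved for the highest derivatives $\zeta_l^{(b_l)}$. Integrate the resulting ordinary differential equations from these initial data. Then $F_e^{(c_e)}$ vanishes identically, and the lower derivatives of $F_e$ vanish at $t=0$. Hence $F_e\equiv0$.

We obtain two smooth trajectories of $f$ that agree outside $\sS$. They stay near $p$ and $\tilde p$ for a short time, so they differ at every node of $\sS$. If all self-loops are present, Lemma~\ref{lem:loops} allows $\sZ=\sU\cup\sX$, and both trajectories are then constant.
\end{proof}

\section{Discussion and concluding remarks}

Theorem~\ref{thm:main} identifies the variables that a graph allows us to infer along every trajectory, for almost all smooth dynamics. Equation~\eqref{eq:psi} also gives a way to estimate them when the state and the input derivatives stay in a known compact set. One extends $\Psi_v$ continuously and composes it with any convergent differentiator of the measurements.

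The criterion differs in three ways from the local one of \cite{aam}. First, adding edges can destroy observability, because an edge from an input can complete a mask. Sensors and actuators should therefore be placed together. Second, in a graph with all self-loops, one output is never enough if an input reaches it and no state is read directly. Third, a test that took linear time becomes coNP-complete.

The theory also makes predictions for stimulation experiments. Suppose that one known stimulus reaches every neuron of a circuit, and that each neuron is described by one variable with its own dynamics. By Corollary~\ref{cor:sensors}, an unrecorded neuron is structurally uniformly observable exactly when it has two paths to recorded neurons that share only their start. If all its paths cross one relay neuron, then for an open set of dynamics a suitable constant stimulus hides it. Example~\ref{ex:1} shows the mechanism, which resembles holding a neuron at the reversal potential of a synapse.

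Our results have limitations. We give no explicit bound on $k$, whereas $2N+1$ suffices for unstructured systems with known inputs \cite{gk}. We prove that $\Psi_v$ is continuous on compact sets, but not that it is Lipschitz. A maskable set makes an open set of systems ambiguous, and other systems with the same graph may still be uniformly observable. Finally, genericity refers to all smooth dynamics compatible with the graph. Narrower classes, such as monotone or additive interactions, may have different criteria.

\end{document}
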